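\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\miss}{miss}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\vol}{vol}
\newcommand{\PP}{\mathcal P}
\newcommand{\XX}{\mathcal X}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{What Revealed-Preference Types Measure:\\ Counting Types and Recovering Individual Demand\\ in Short Panels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine what partitions of consumers into jointly rationalisable groups measure in large populations. The model has $n$ consumers, $M$ goods, $N$ independent budgets per consumer with a regular density, exact optimisation, and substitution effects bounded above and away from zero. For an arbitrary distribution of preferences, one explicit statistic bounds block sizes, in probability, under every partition rule, and the Houtman--Maks rule attains the bound up to constants. When $N$ choices reveal $D$ dimensions of heterogeneity, covering any fixed share of consumers below one takes of order $n^{D/(M+1+D)}$ types. If two random consumers almost never make the same choice, the mean co-typing kernel of Seror (2026) tends to zero under every rule. The blocks nevertheless recover individual preferences. Suppose heterogeneity has finite dimension $d$ and unknown functional form. With probability $1-\varepsilon$, the revealed-preference bounds from a consumer's Houtman--Maks block give her demand at a new budget to within order $n^{-1/(M+1+d)}$. The number of observations needed per consumer depends on $\varepsilon$ but not on $n$. For each integer $d\ge1$, this rate is minimax over a class of such populations.
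\end{abstract}

\section{Introduction}\label{sec:intro}

Revealed-preference types are computed in populations where no two consumers are likely to have the same preferences. \citet{crawford2013} find that four or five utility functions rationalise the choices of $500$ households. \citet{seror2026} repeats such partitions over subsamples, records how often two consumers share a block, and reads the resulting kernel as a continuous measure of heterogeneity. Its recovery theorem assumes finitely many types, convergence of the kernel to a type-level limit, and a rank condition on that limit. When preferences vary continuously, two questions remain. What feature of the population determines the number and size of the blocks? And do consumers who share a block have similar preferences, or do their few observed choices merely fail to conflict?

We answer both questions from primitives. There are $n$ consumers and $M$ goods, with $M$ fixed. Each consumer optimises exactly at $N$ independent budgets, whose density is bounded above and below on a box. Substitution effects are bounded above and away from zero. We study all partition rules consistent with the Generalized Axiom of Revealed Preference (GARP), and in particular the Houtman--Maks rule, which repeatedly removes a largest consistent group.

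The first result needs no further restriction on the distribution of preferences. Define a consumer's \emph{capacity} as the largest $b$ such that, in expectation, at least $b$ members of the population would choose within $b^{-1/(M+1)}$ of her choices if they faced her budgets. Under any rule, few consumers of capacity below $b$ lie in blocks much larger than $b$. Under the Houtman--Maks rule, few consumers of capacity at least $b$ lie in blocks much smaller than $b$ (Theorem~\ref{thm:size}). The constants do not depend on $n$ or on the distribution of preferences.

It follows that the growth in the number of types identifies a dimension. If the distribution of $N$ choices at given budgets has dimension $D$, covering any fixed share of the population below one takes of order $n^{D/(M+1+D)}$ types. For two goods and a continuum of Cobb--Douglas consumers this is $n^{1/4}$. It also follows that the level of the kernel is not a stable measure of heterogeneity. If two random consumers almost never choose the same bundle, its mean tends to zero under every rule. Seror's joint-rationality gap is then close to its maximum in large populations whose preferences are nearly identical.

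The second result is positive. Suppose heterogeneity has finite dimension $d$, in the sense of Assumption~\ref{ass:dim}. Form the Houtman--Maks partition, and compute the bounds of \citet{varian1982} on demand at a new budget as if each block were one person. With probability at least $1-\varepsilon$, every bundle within these bounds is at distance
\[
O\bigl(n^{-1/(M+1+d)}\bigr)
\]
from the true demand of a randomly chosen consumer (Theorem~\ref{thm:recovery}). The number of observations required per consumer depends on $\varepsilon$ and on the constants in the assumptions, but not on $n$. The procedure uses neither $d$ nor the form of the utility functions, and it has no tuning parameter. For each integer $d\ge1$ and suitable constants in the assumptions, no estimator achieves a faster rate uniformly (Theorem~\ref{thm:lower}). The row-normalised kernel therefore concentrates on pairs with nearby demand functions. These guarantees are for the Houtman--Maks rule. For Seror's faster sequential rule we obtain upper bounds on block sizes, and an error bound for those of its blocks that are large.

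Our work belongs to the literature on partitions by revealed preference \citep{gross1995,crawford2013,castillo2018,cosaert2019,cherchye2024,seror2026}. We know of no earlier growth law for the number of types under a general distribution of preferences, and of no recovery theorem for these partitions under continuous heterogeneity. The closest result in spirit is that of \citet{bonhomme2022}, who justify grouping when heterogeneity is continuous and low-dimensional. They allow noise, which we do not, but they use a parametric likelihood and let the panel length diverge. \citet{mascolell1978}, \citet{beigman2006} and \citet{gauthier2026} recover one consumer's preferences or demand from a growing number of her own choices. \citet{crawford2026} study the loss of power of GARP as the number of goods grows with the number of observations fixed.

The proofs borrow several ideas. We measure distance between observations with a Heisenberg metric. Our packing lemma adapts the parametrisation of \citet{minty1962} and parallels the volume bound for intrinsic Lipschitz graphs \citep{franchi2006}. Counting sets scale by scale goes back to \citet{kolmogorov1959}, and \citet{arias2005} use related counts to bound how many random points lie on a regular curve. We analyse the greedy rule through a fractional cover, as in \citet{lovasz1975}.

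\section{Set-up and Definitions}\label{sec:setup}

There are $M\ge2$ goods, and we write $Q=M+1$ throughout. Income is normalised to one, so a budget is a price vector $p$ in a box $\PP\subset\mathbb R^M_{++}$, compact and with nonempty interior. An observation is a point of
\[
\XX=\{(p,q):p\in\PP,\ q\in\mathbb R^M_+,\ p\cdot q=1\}.
\]
A preference $\theta$ has a locally non-satiated utility function, with demand $q_\theta(p)$, indirect utility $v_\theta(p)$ and expenditure function $e_\theta(w,u)$. Put
\[
x_\theta(p)=(p,q_\theta(p))\in\XX,\qquad \|\theta-\theta'\|=\sup_{p\in\PP}|q_\theta(p)-q_{\theta'}(p)|,\qquad \nu(p)=p/|p|.
\]
Demand is jointly measurable in $(\theta,p)$, and all rules and estimators are measurable.

\begin{assumption}[Sampling]\label{ass:sampling}
The preferences $\theta_1,\dots,\theta_n$ are i.i.d.\ with law $\mu$. Agent $i$ is observed choosing $q_{\theta_i}(p_i^s)$ at budgets $p_i^1,\dots,p_i^N$. All budgets are i.i.d.\ with law $P$ and independent of preferences. The density of $P$ is bounded above and away from zero on $\PP$.
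\end{assumption}

\begin{assumption}[Substitution]\label{ass:subst}
There are constants $0<\kappa\le L$ and a set $\Theta$ of full $\mu$-measure such that, for all $\theta\in\Theta$, $p\in\PP$ and unit vectors $\nu\in\mathbb R^M_{++}$,
\[
\kappa|\nu-\nu(p)|^2\;\le\;\nu\cdot q_\theta(p)-e_\theta\bigl(\nu,v_\theta(p)\bigr)\;\le\;L|\nu-\nu(p)|^2 .
\]
\end{assumption}

The middle term is the saving from re-optimising after a change in relative prices, that is, the substitution bias of a Laspeyres index. The assumption says that this saving is of second order and not smaller. It holds for Cobb--Douglas preferences with shares bounded away from zero. We assume no differentiability of demand in income.

Assumptions~\ref{ass:sampling} and~\ref{ass:subst} are maintained throughout. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $M,P,\kappa,L$. We write $a=(\theta,p^1,\dots,p^N)$ for a generic agent and $a_i$ for agent $i$.

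\subsection*{Partitions and the kernel}

The observation $(p,q)$ is directly revealed preferred to $(p',q')$ if $p\cdot q'\le1$, and strictly so if $p\cdot q'<1$. A dataset satisfies GARP if no cycle of direct relations contains a strict one. By the theorem of \citet{afriat1967}, a finite dataset satisfies GARP if and only if a continuous, concave, strictly monotone utility rationalises it. For a group $B$ of agents, let $F_B\subset\XX$ be their pooled observations. The group is \emph{consistent} if $F_B$ satisfies GARP.

\begin{definition}[Partition rule]
A rule maps the data and an independent seed to a partition of the agents into consistent blocks. The \emph{Houtman--Maks rule} repeatedly removes a largest consistent group of the remaining agents, with arbitrary tie-breaking \citep{houtman1985,seror2026}. The \emph{sequential rule} takes agents in random order and puts each in the first block that can accept her, opening a new block if there is none.
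\end{definition}

Let $B_i$ be the block of agent $i$ and $S_i=|B_i|$. The index $I$ is uniform on $\{1,\dots,n\}$ and independent of everything else.

To form the kernel, suppose that agent $i$ has a panel of $N_i\ge N$ observations generated as above. Each of $T$ draws retains $N$ of them, without replacement, and applies the rule. Then $G_{i,j}$ is the share of draws in which $i$ and $j$ are in the same block. Every draw satisfies Assumption~\ref{ass:sampling}, whatever $T$ and the $N_i$. \citet{seror2026} samples with replacement. The two schemes agree at $N=1$, and Corollary~\ref{cor:gap} covers both.

\begin{definition}[Local mass]
For an agent $a$, a radius $\delta>0$ and $r\le N$, let
\[
m^r_\delta(a)=\mu\Bigl\{\theta':\max_{s\le r}|q_{\theta'}(p^s)-q_\theta(p^s)|\le\delta\Bigr\},
\qquad
m^\infty_\delta(a)=\mu\{\theta':\|\theta'-\theta\|\le\delta\}.
\]
\end{definition}

Thus $m^r_\delta(a)$ is the share of the population that would nearly reproduce the agent's first $r$ choices. Note that $m^\infty_\delta\le m^r_\delta$.

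\section{The Geometry of Pooled Choices}\label{sec:geometry}

Choices that differ by $\delta$, at prices that differ by $\delta$, can conflict when the two real incomes differ by an amount of order $\delta^2$. This suggests the following distance between $x=(p,q)$ and $y=(p',q')$:
\[
\dist(x,y)=\max\bigl\{|x-y|,\ |p\cdot q'-p'\cdot q|^{1/2}\bigr\}.
\]
It is a metric (Lemma~\ref{lem:metric}). The budgets in a ball of radius $\delta$ fill a slab with $M-1$ sides of length about $\delta$ and one of length about $\delta^2$. Its volume is of order $\delta^{M+1}=\delta^Q$, which is the source of the exponent in all our results.

For finite $F\subset\XX$, define
\[
\miss_\delta(\theta,F)=P\{p:\dist(x_\theta(p),F)>\delta\}.
\]
This is the share of budgets at which the choice of $\theta$ is far from every observation in $F$. The three propositions of this section are proved in the Appendix. The first limits whom a consistent group can contain.

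\begin{proposition}[Counting]\label{prop:count}
There is a constant $C_0\ge1$ such that, for all $\delta\in(0,1]$, $1\le r\le N$, $t\ge0$ and $\eta\in[0,1)$,
\[
\E\max_{B\text{ consistent}}\#\bigl\{i\in B:\ m^r_{C_0\delta}(a_i)\le t,\ \ \miss_\delta(\theta_i,F_B)\ge\eta\bigr\}
\;\le\; C\delta^{-Q}+C^r\,nt\,(1-\eta)^{N-r}.
\]
\end{proposition}

The first term allows for agents who fit together by luck. The second counts agents who resemble the group on their first $r$ budgets. If such an agent differs from the group on a share $\eta$ of budgets, each further observation is another chance to exclude her.

The next proposition shows that similar agents can be pooled. For $r\in\{N,\infty\}$, say that $\theta^*$ \emph{matches} $a$ if it belongs to the set whose measure defines $m^r_\delta(a)$.

\begin{proposition}[Pooling]\label{prop:pool}
Fix $r\in\{N,\infty\}$ and $\delta,t,\Gamma>0$. Let $\mathcal G$ be a measurable set of agents on which $m^r_\delta\ge t$. Suppose that, for every $\theta^*\in\Theta$ and every list of budgets $\mathbf p=(p^1,\dots,p^N)$,
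\begin{equation}\label{eq:load}
\int\frac{\mathbf 1\{(\theta,\mathbf p)\in\mathcal G,\ \theta^*\text{ matches }(\theta,\mathbf p)\}}{m^r_\delta(\theta,\mathbf p)}\,\mu(d\theta)\le\Gamma .
\end{equation}
Then under the Houtman--Maks rule, for every $s>0$,
\[
\Pr(a_I\in\mathcal G,\ S_I<s)\;\le\;\frac{s}{nt}+CN^2\Gamma(1+nt)\delta^Q .
\]
\end{proposition}

The last proposition turns proximity into prediction. Following \citet{varian1982}, the \emph{support set} of a dataset $F$ at a new budget $p$ is
\[
V_F(p)=\{q\in\mathbb R^M_+:\ p\cdot q=1,\ F\cup\{(p,q)\}\text{ satisfies GARP}\}.
\]
By Afriat's theorem it is nonempty whenever $F$ satisfies GARP.

\begin{proposition}[Support sets]\label{prop:support}
There is a constant $C_1$ such that, for every finite $F\subset\XX$, $\theta\in\Theta$ and $\delta\in(0,1]$,
\[
P\bigl\{p:\ |q-q_\theta(p)|>C_1\delta\text{ for some }q\in V_F(p)\bigr\}\;\le\;C\bigl(\miss_\delta(\theta,F)+\delta\bigr).
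\]
\end{proposition}

\section{The Size and Number of Types}\label{sec:size}

\subsection{A law for block sizes}

\begin{definition}[Capacity]
The capacity of an agent $a$ in a population of size $n$ is
\[
b_n(a)=\max\bigl\{b>0:\ n\,m^N_{b^{-1/Q}}(a)\ge b\bigr\}.
\]
\end{definition}

Local mass is nondecreasing and right-continuous in the radius, and equals one at large radii. So the maximum exists, and $b_n(a)\ge b$ if and only if $b$ satisfies the displayed inequality.

\begin{theorem}[Block sizes]\label{thm:size}
Under Assumptions~\ref{ass:sampling} and~\ref{ass:subst}, there is a constant $C_N$, depending only on $M,P,\kappa,L,N$, such that the following hold for every $\mu$, every $n$ and all $b,\lambda\ge1$.
\begin{enumerate}
\item \emph{(Every rule.)} $\displaystyle\E\max_{B\text{ consistent}}\#\{i\in B:b_n(a_i)<b\}\le C_Nb$. Hence under every rule
\[
\Pr\bigl(b_n(a_I)<b,\ S_I\ge\lambda b\bigr)\le C_N/\lambda .
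\]
\item \emph{(Attainment.)} Under the Houtman--Maks rule,
\[
\Pr\bigl(b_n(a_I)\ge b,\ S_I<b/\lambda\bigr)\le C_N/\sqrt\lambda .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\delta=b^{-1/Q}$. If $b_n(a)<b$, then $m^N_\delta(a)<b/n$. Proposition~\ref{prop:count} at radius $\delta/C_0$, with $r=N$, $t=b/n$ and $\eta=0$, gives the first bound. At most $n/(\lambda b)$ blocks have size at least $\lambda b$, and this gives the second.

For item 2 we may assume $b>\lambda$, since otherwise the event is empty. Use Proposition~\ref{prop:pool} with $r=N$, $\mathcal G=\{b_n\ge b\}$, $t=b/(n\sqrt\lambda)$ and $s=b/\lambda$. To check \eqref{eq:load}, fix $\theta^*$ and $\mathbf p$. The choice vectors of the matched agents lie in a product of $N$ balls of radius $\delta$. Split this product into $C^N$ pieces, each of diameter at most $\delta$ in every factor. On each piece $m^N_\delta$ is at least the mass of the piece, so $\Gamma=C^N$ works. The resulting bound is $\lambda^{-1/2}+C_N(b^{-1}+\lambda^{-1/2})$.
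\end{proof}

Up to a random factor that is bounded in probability, Houtman--Maks block sizes thus have the distribution of $\max\{1,b_n(a)\}$, and no rule produces blocks of larger order.

\begin{remark}
The proof of Proposition~\ref{prop:count} uses only strict cycles of length two. Theorem~\ref{thm:size} therefore also holds if consistency is weakened to the absence of such cycles. The longer cycles excluded by GARP affect only the constants.
\end{remark}

\subsection{How many types are there?}

Let $K_n(\varepsilon)$ be the least number of consistent groups that together contain at least $(1-\varepsilon)n$ agents. The count of \citet{crawford2013} is $K_n(0)$. Write $Y\asymp_p y$ when $Y/y$ and $y/Y$ are both bounded in probability.

\begin{corollary}[Growth law]\label{cor:types}
Fix $\mu$ and $N$. Suppose that $m^N_\delta(a)\asymp_p\delta^D$ as $\delta\to0$, for some $D\ge0$. Then as $n\to\infty$:
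\begin{enumerate}
\item $S_I=O_p(n^{Q/(Q+D)})$ under every rule, and $S_I\asymp_pn^{Q/(Q+D)}$ under the Houtman--Maks rule.
\item $K_n(\varepsilon)\asymp_pn^{D/(Q+D)}$ for every $\varepsilon\in(0,1)$.
\item If also $\Theta$ can be covered by $O(\delta^{-D})$ balls of radius $\delta$ for $\|\cdot\|$, then $K_n(0)=O_p(n^{D/(Q+D)}\log n)$. Consequently
\[
\frac{\log K_n(0)}{\log n}\ \xrightarrow{p}\ \frac{D}{M+1+D}.
\]
\end{enumerate}
\end{corollary}

Proposition~\ref{prop:analytic} below verifies the hypothesis for analytic families, where $D$ is the number of taste parameters that $N$ choices locally identify. For Cobb--Douglas preferences whose shares have a density and are bounded away from zero, $D=M-1$ for every $N$. The number of types is then $n^{(M-1)/(2M)+o_p(1)}$. A count that is small relative to the sample is therefore no evidence against a continuum of preferences.

\subsection{The joint-rationality gap}

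Let $\rho_{i,j}$ be the probability, given the panel, that the observations sampled from $i$ and $j$ jointly satisfy GARP. Let $\bar\rho$ and $\bar G$ be the averages of $\rho_{i,j}$ and $G_{i,j}$ over $i\ne j$. \citet{seror2026} uses the distance $\sqrt{2(1-G_{i,j})}$ and the joint-rationality gap $\bar\rho-\bar G$.

\begin{corollary}[Collapse of the kernel level]\label{cor:gap}
Suppose that two independent agents facing the same random budget choose the same bundle with probability zero. Fix $N$, and sample with or without replacement. Then under every rule and for any numbers of draws, $\E\bar G\to0$ as $n\to\infty$. In particular the average distance tends to $\sqrt2$ in probability. If moreover $\Theta$ has diameter at most $h$ for $\|\cdot\|$, then
\[
\liminf_{n\to\infty}\E(\bar\rho-\bar G)\ \ge\ 1-CN^2h^{M+1}.
\]
\end{corollary}

In a homogeneous population both of Seror's rules return a single block, and the gap is zero. An arbitrarily small continuous perturbation of tastes moves its large-population value arbitrarily close to one. The gap thus depends on $n$ as well as on heterogeneity, and a large value does not show that preferences are far apart. Both corollaries are proved in the Appendix.

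\section{Identification in Short Panels}\label{sec:identification}

\subsection{Finite-dimensional heterogeneity}

For $d\ge0$ put $\delta_n=n^{-1/(Q+d)}$. At this radius, the number $n\delta^d$ of an agent's near neighbours equals the number $\delta^{-Q}$ of slabs in budget space.

\begin{assumption}[Dimension]\label{ass:dim}
There are $d\ge0$, an integer $r\ge1$ and a function $\omega$ with $\omega(A)\to0$ as $A\to\infty$ such that, for all $\delta\in[\delta_n,1]$ and $A\ge1$,
\[
\Pr\bigl(m^\infty_\delta(a)<\delta^d/A\bigr)+\Pr\bigl(m^r_\delta(a)>A\delta^d\bigr)\le\omega(A).
\]
Here $m^r_\delta$ is computed from $r$ independent budgets with law $P$.
\end{assumption}

The first term says that preferences have at most $d$ dimensions. The second says that $r$ choices reveal all $d$ of them. The assumption concerns $\mu$ and $P$ only, and makes no reference to a partition. Finitely many types satisfy it with $d=0$. The next proposition, proved in the Appendix, covers analytic parametric families.

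\begin{proposition}[Analytic families]\label{prop:analytic}
Let $\Theta\subset\mathbb R^d$ be bounded, open and convex, and let $\mu$ have a density. Suppose that $q_\theta(p)$ is real-analytic on a neighbourhood of $\overline\Theta\times\PP$. Let $D_N$ be the largest rank, over $\theta$ and budgets, of the derivative of $\theta\mapsto(q_\theta(p^1),\dots,q_\theta(p^N))$.
\begin{enumerate}
\item $m^N_\delta(a)\asymp_p\delta^{D_N}$, and $\Theta$ is covered by $O(\delta^{-d})$ balls of radius $\delta$ for $\|\cdot\|$.
\item Suppose that, at some $\theta$, no nonzero directional derivative of $\theta\mapsto q_\theta(p)$ vanishes for all $p$. Then $D_N=d$ for $N\ge d$, and the inequality in Assumption~\ref{ass:dim} holds with $r=d$ and one function $\omega$ for all $\delta\in(0,1]$.
\end{enumerate}
\end{proposition}

\subsection{Recovery of individual demand}

Let $p$ be a new budget with law $P$, independent of the data. Predict the demand of agent $i$ by the support set of her block. The worst error of this prediction is
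\[
\err_i(p)=\sup\bigl\{|q-q_{\theta_i}(p)|:\ q\in V_{F_{B_i}}(p)\bigr\}.
\]

\begin{theorem}[Recovery]\label{thm:recovery}
Let Assumptions~\ref{ass:sampling}--\ref{ass:dim} hold, with $N\ge r$. The constants below depend only on $M,P,\kappa,L,d,r$.
\begin{enumerate}
\item \emph{(Large blocks are accurate.)} Under every rule, for all $\delta\in[\delta_n,1/C_0]$, $\eta\in(0,1)$, $A\ge1$ and $s>0$,
\[
\Pr\bigl(S_I\ge s,\ \err_I(p)>C_1\delta\bigr)\le\omega(A)+C(\eta+\delta)+\frac Cs\Bigl(\delta^{-Q}+An\delta^de^{-\eta(N-r)}\Bigr).
\]
\item \emph{(Bounded panels suffice.)} Let $\varepsilon\in(0,1)$, choose $A\ge2$ with $\omega(A)\le\varepsilon/10$, and fix any $N\ge C\varepsilon^{-1}\log(A/\varepsilon)$. Under the Houtman--Maks rule, for all $n$ above a threshold depending only on $\varepsilon,A,N$ and the parameters just listed,
\[
\Pr\bigl(\err_I(p)>R_n\bigr)\le\varepsilon,
\qquad\text{where}\quad
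R_n=C\Bigl(\frac{N^2A^2}{\varepsilon^3}\Bigr)^{1/Q}n^{-1/(M+1+d)} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Item 1.} Put $t=A(C_0\delta)^d$ and distinguish three cases. First, $m^r_{C_0\delta}(a_I)>t$ has probability at most $\omega(A)$. Second, consider agents in blocks of size at least $s$ who have $m^r_{C_0\delta}(a_i)\le t$ and $\miss_\delta(\theta_i,F_{B_i})\ge\eta$. There are at most $n/s$ such blocks, so Proposition~\ref{prop:count} bounds the expected share of these agents by the last term in the statement. Third, suppose $\miss_\delta(\theta_I,F_{B_I})<\eta$. Conditionally on the sample, the partition and $I$, Proposition~\ref{prop:support} bounds the probability of $\err_I(p)>C_1\delta$ by $C(\eta+\delta)$.

\emph{Item 2.} We first show that most blocks are large. Let
\[
\mathcal G=\bigl\{a:\ m^\infty_{\delta_n}(a)\ge\delta_n^d/A,\ \ m^\infty_{2\delta_n}(a)\le A(2\delta_n)^d\bigr\}.
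\]
Then $\Pr(a\notin\mathcal G)\le2\omega(A)$. If some member of $\mathcal G$ is within $\delta_n$ of $\theta^*$, the ball of radius $\delta_n$ about $\theta^*$ has mass at most $A(2\delta_n)^d$. So \eqref{eq:load} holds for the matching defined by $\|\cdot\|$, with $\Gamma=2^dA^2$. Take
\[
\tau=\frac{c\,\varepsilon}{N^2A^2},\qquad t=\tau\delta_n^d,\qquad s=\frac{\varepsilon}{10}\,nt=\frac{\varepsilon\tau}{10}\,\delta_n^{-Q}.
\]
For small $c$ and large $n$, Proposition~\ref{prop:pool} gives
\[
\Pr(S_I<s)\le2\omega(A)+\frac{\varepsilon}{10}+CN^2A^2(\delta_n^Q+\tau)\le\frac{4\varepsilon}{10}.
\]

Now apply item 1 with this $s$, with $\eta=c\varepsilon$, and with $\delta=\Lambda\delta_n$ for a constant $\Lambda\ge1$. For small $c$ and large $n$, its first two terms sum to at most $3\varepsilon/10$. Since $n\delta_n^d=\delta_n^{-Q}$, its last term is at most
\[
\frac{CN^2A^2}{\varepsilon^2}\Bigl(\Lambda^{-Q}+A\Lambda^de^{-c\varepsilon N}\Bigr).
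\]
Choose $\Lambda^Q=C'N^2A^2\varepsilon^{-3}$ with $C'$ large, so that the first summand is at most $\varepsilon/10$. The second is then at most $(CNA/\varepsilon)^Ce^{-c\varepsilon N}$. This is below $\varepsilon/10$ for all $N\ge C''\varepsilon^{-1}\log(A/\varepsilon)$. The total is less than $\varepsilon$, and $R_n=C_1\Lambda\delta_n$.
\end{proof}

A consistent block could in principle be a patchwork, with one kind of consumer observed in one region of budgets and another kind elsewhere. But a consumer can join a patchwork only if all her budgets fall in the right region. This shrinks the supply of eligible consumers by a factor exponential in $N$. The Houtman--Maks blocks are within a factor polynomial in $N$ of the size $\delta_n^{-Q}$, so they are too large to be filled in that way. Neither factor involves $n$, which is why a bounded panel suffices.

The theorem also says what the kernel retains after its level has collapsed. Let $B_i^t$ be the block of $i$ in draw $t$, and define
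\[
W_{i,j}=\frac1T\sum_{t=1}^T\frac{\mathbf 1\{j\in B_i^t\}}{|B_i^t|}.
\]
This is an average of orthogonal projections, and it is symmetric with rows summing to one.

\begin{corollary}[The normalised kernel is local]\label{cor:local}
Under the conditions of Theorem~\ref{thm:recovery}, item 2, for every $T$,
\[
\E\ \frac1n\sum_{i,j}W_{i,j}\,P\bigl\{p:\ |q_{\theta_i}(p)-q_{\theta_j}(p)|>2R_n\bigr\}\le2\varepsilon .
\]
\end{corollary}

\begin{proof}
In one draw, choose $J$ uniformly from $B_I$. Then $J$ is also uniform on the population. The two agents share a nonempty support set, so their demands at $p$ differ by at most $\err_I(p)+\err_J(p)$.
\end{proof}

\subsection{Optimality of the rate}

Let $\mathcal M_n(\kappa,L,d,r,\omega)$ be the class of laws $\mu$ satisfying Assumptions~\ref{ass:subst} and~\ref{ass:dim}. The bound in Theorem~\ref{thm:recovery} is uniform over this class.

\begin{theorem}[Lower bound]\label{thm:lower}
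Fix $M$, $P$ and an integer $d\ge1$. There are $\kappa,L,r,\omega$ with the following property. For every $N$ there is $c_N>0$ such that, for all large $n$ and every estimator $\widehat q_i(p)$ computed from the $nN$ labelled observations,
\[
\sup_{\mu\in\mathcal M_n(\kappa,L,d,r,\omega)}\Pr\Bigl(|\widehat q_I(p)-q_{\theta_I}(p)|>c_N\,n^{-1/(M+1+d)}\Bigr)\ge\frac13 .
\]
\end{theorem}

The proof is in the Appendix. It perturbs the expenditure function of each cluster of consumers on a slab of budgets at which no member of the cluster is likely to be observed.

\paragraph{Scope of the results.}
Choices are exact, $M$ is fixed, and budgets have a density. The scanner panel of \citet{seror2026} has $379$ goods and prices common to all households in each month, so we make no numerical claim about it. Theorem~\ref{thm:lower} concerns the class $\mathcal M_n$, and smoother classes may allow faster rates. In Theorem~\ref{thm:recovery}, the failure probability can be made arbitrarily small by a suitable fixed $N$. We do not prove that it tends to zero at a given $N$.

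\section{Conclusion}\label{sec:conclusion}

With random budgets and regular substitution, a revealed-preference partition discretises the distribution of preferences at a resolution set by the size of the population. The number of types reflects the dimension of that distribution, and under continuous heterogeneity the level of the co-typing kernel vanishes. The information about individual preferences lies in the composition of the blocks. When heterogeneity is finite-dimensional, the Houtman--Maks blocks and the classical revealed-preference bounds recover individual demand from a bounded number of observations per consumer, with high probability and at the minimax rate.

The Houtman--Maks rule requires solving integer programs. Whether the sequential rule, or any polynomial-time rule, produces blocks of the same order is open. Item 1 of Theorem~\ref{thm:recovery} shows that a rule which did so would achieve the same rate. Allowing for optimisation errors is a second open problem.

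\appendix
\section{Proofs}\label{app:proofs}

For $x=(p,q)\in\XX$ and $\ell>0$, define the slab
\[
\Pi_\ell(x)=\{p'\in\PP:\ |p'-p|\le\ell,\ |(p'-p)\cdot q|\le\ell^2\}.
\]
Since $|q|$ is bounded above and below on $\XX$, we have $\vol\Pi_\ell(x)\le C\ell^Q$. Note that $(p'-p)\cdot q=p'\cdot q-1$. For $x=(p,q)$ and $y=(p',q')$ in $\XX$,
\begin{equation}\label{eq:identity}
(p\cdot q'-1)+(p'\cdot q-1)=-(p-p')\cdot(q-q').
\end{equation}

\subsection*{Demand and the metric}

\begin{lemma}\label{lem:demand}
Let $\theta\in\Theta$ and $p,p'\in\PP$.
\begin{enumerate}
\item[(a)] If $v_\theta(p)\le v_\theta(p')$, then $(p-p')\cdot q_\theta(p')\ge c|p-p'|^2$.
\item[(b)] $|q_\theta(p)-q_\theta(p')|\le C\bigl(|p-p'|+|(p-p')\cdot q_\theta(p')|^{1/2}\bigr)$.
\item[(c)] If $x=(p_0,q_0)\in\XX$, $p,p'\in\Pi_\ell(x)$ and $|q_\theta(p')-q_0|\le\ell$, then $|q_\theta(p)-q_0|\le C\ell$.
\item[(d)] If $p\in\Pi_\ell(x_\theta(p'))$, then $p'\in\Pi_{C\ell}(x_\theta(p))$.
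\end{enumerate}
\end{lemma}

\begin{proof}
Drop $\theta$, and write $q=q(p)$, $q'=q(p')$, $\nu=\nu(p)$, $\nu'=\nu(p')$ and $z=p\cdot q'-1$.

(a) We have $e(p,v(p'))\ge e(p,v(p))=1$. Assumption~\ref{ass:subst} then gives $z\ge c|\nu-\nu'|^2$. Also $|p|=(1+z)/(\nu\cdot q')$ and $|p'|=1/(\nu'\cdot q')$, with denominators bounded away from zero. Hence $|p-p'|\le C(|\nu-\nu'|+z)$. Since $z$ is bounded, $|p-p'|^2\le Cz$.

(b) Put $\ell=|p-p'|+|z|^{1/2}$. Bundles are bounded, so we may assume that $q\ne q'$ and that $\ell$ is less than half the smallest price in $\PP$. The function $g(w)=e(w,v(p))-e(w,v(p'))$ is either nonnegative for all $w$ or nonpositive for all $w$. By Assumption~\ref{ass:subst},
\[
g(w)=w\cdot(q-q')+O(|w-p|^2+|w-p'|^2)\qquad\text{for }|w-p|\le\ell .
\]
At $w=p\pm\ell(q-q')/|q-q'|$ this equals $\pm\ell|q-q'|+O(\ell^2)$. These two values cannot have strictly opposite signs, so $|q-q'|\le C\ell$.

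(c) Here $|p-p'|\le2\ell$ and $|(p-p')\cdot q'|\le|(p-p')\cdot q_0|+2\ell^2\le4\ell^2$. Apply (b).

(d) By (b), $|q-q'|\le C\ell$. So $|(p'-p)\cdot q|\le\ell^2+C\ell^2$.
\end{proof}

By (a), each agent's own data satisfy GARP, so consistent partitions exist.

\begin{lemma}\label{lem:metric}
The function $\dist$ is a metric on $\XX$, and $|p\cdot q'-1|\le\dist(x,y)^2$ for $x=(p,q)$ and $y=(p',q')$. Every ball of radius $\ell$ is covered by $C$ sets of diameter at most $\ell/2$.
\end{lemma}

\begin{proof}
The form $\sigma(x,y)=p\cdot q'-p'\cdot q$ is bilinear and antisymmetric on $\mathbb R^{2M}$, and $|\sigma(x,y)|\le|x||y|$. Therefore
\begin{equation}\label{eq:cocycle}
\sigma(x,z)=\sigma(x,y)+\sigma(y,z)-\sigma(y-x,z-y).
\end{equation}
It follows that $|\sigma(x,z)|\le(\dist(x,y)+\dist(y,z))^2$, which gives the triangle inequality. By \eqref{eq:identity},
\begin{equation}\label{eq:sigma}
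2(p\cdot q'-1)=\sigma(x,y)-(p-p')\cdot(q-q'),
\end{equation}
which gives the stated bound.

Map the ball of radius $\ell$ about $x$ into $[-1,1]^{2M+1}$ by $y\mapsto((y-x)/\ell,\ \sigma(x,y)/\ell^2)$. If the images of $y$ and $z$ are within $1/8$, then $|y-z|\le\ell/8$, and \eqref{eq:cocycle} gives $|\sigma(y,z)|\le\ell^2/4$. So $\dist(y,z)\le\ell/2$. Partitioning the cube into small pieces completes the proof.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:count}}

Call $F\subset\XX$ \emph{admissible} if it is finite and has no two points with $p\cdot q'<1$ and $p'\cdot q<1$. If $B$ is consistent, then $F_B$ is admissible.

\emph{Step 1: packing.} We claim that a $\delta$-separated admissible set has at most $C\delta^{-Q}$ points, for $\delta\le1$. For $x=(p,q)$ put $\nu=\nu(p)$ and $z=q-\nu$. For $\ell\le1$ let
\[
T_x=\{w\in\mathbb R^M:\ |w-z|\le\ell,\ |\nu\cdot(w-z)|\le\ell^2\}.
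\]
These sets lie in a fixed bounded region, and each has volume at least $c\ell^Q$.

Suppose that $w\in T_x\cap T_y$, where $y=(p',q')$ has associated vectors $\nu',z'$. Then $|z-z'|\le2\ell$ and $|\nu\cdot(z'-z)|\le2\ell^2+\ell|\nu-\nu'|$. Moreover
\[
\nu\cdot(q'-q)=\nu\cdot(z'-z)-\tfrac12|\nu-\nu'|^2 .
\]
If $|\nu-\nu'|>4\ell$, the right side is negative, so $p\cdot q'<1$. By symmetry $p'\cdot q<1$, contradicting admissibility. Hence $|\nu-\nu'|\le4\ell$, $|q-q'|\le6\ell$ and $|\nu\cdot(q'-q)|\le14\ell^2$. Since $p=\nu/(\nu\cdot q)$, we get $|p-p'|\le C\ell$. By \eqref{eq:sigma}, $\dist(x,y)\le C\ell$. With $\ell=c\delta$ the sets $T_x$ are therefore disjoint, and comparing volumes proves the claim.

\emph{Step 2: a small family of neighbourhoods.} For each $j\ge0$ fix a maximal $2^{-j}$-separated set $\mathcal N_j\subset\XX$. For admissible $F$, let $F_j$ be the set of points of $\mathcal N_j$ within $2^{-j}$ of $F$. Each point of $F_j$ is within $2^{1-j}$ of a maximal $2^{-j}$-separated subset of $F$. By Step 1 and Lemma~\ref{lem:metric}, $|F_j|\le C2^{jQ}$.

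Each point of $F_{j+1}$ is within $2^{1-j}$ of $F_j$. Given $F_j$, the set $F_{j+1}$ is thus chosen from among $C2^{jQ}$ candidate points. Since $|\mathcal N_0|\le C$, the number of possible sets $F_j$ is at most
\[
\exp\Bigl(C\sum_{k\le j}2^{kQ}\Bigr)\le\exp(C2^{jQ}).
\]
Choose $j$ with $\delta/4<2^{-j}\le\delta/2$, and let $H(F)$ be the union of the closed balls of radius $2^{-j}$ about the points of $F_j$. We obtain a deterministic family $\mathcal H$ of at most $\exp(C\delta^{-Q})$ sets. Each is a union of at most $C\delta^{-Q}$ balls of radius at most $\delta$, and
\begin{equation}\label{eq:container}
F\subset H(F)\subset\{x:\dist(x,F)\le\delta\}.
\end{equation}

\emph{Step 3: the mass of one neighbourhood.} Fix $H\in\mathcal H$. We claim that, for a suitable constant $C_0$,
\begin{equation}\label{eq:mass}
\Pr\bigl(x_\theta(p^s)\in H\text{ for all }s\le r,\ \ m^r_{C_0\delta}(a)\le t\bigr)\le C^rt .
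\end{equation}
Fix $r$ of the balls forming $H$, with centres $z_s=(\bar p^s,\bar q^s)$. Suppose that $x_\theta(p^s)$ lies in the $s$-th ball for each $s\le r$. Then $p^s\in\Pi_\delta(z_s)$. By Lemma~\ref{lem:demand}(c), for a constant $C'\ge1$, the preference $\theta$ belongs to
\[
E=\{\theta'\in\Theta:\ |q_{\theta'}(\bar p^s)-\bar q^s|\le C'\delta\text{ for all }s\le r\}.
\]
By Lemma~\ref{lem:demand}(c) again, every $\theta'\in E$ satisfies $|q_{\theta'}(p^s)-q_\theta(p^s)|\le C_0\delta$ for all $s\le r$. So $\mu(E)\le m^r_{C_0\delta}(a)$.

If any agent in these balls has local mass at most $t$, it follows that $\mu(E)\le t$. Preferences and budgets are independent, so these balls contribute at most $(C\delta^Q)^rt$ to the probability in \eqref{eq:mass}. Summing over the $(C\delta^{-Q})^r$ choices of balls proves the claim.

\emph{Step 4: the maximum.} Let $Y_H$ count the agents who satisfy three conditions: all $N$ of their observations lie in $H$; $m^r_{C_0\delta}(a_i)\le t$; and $P\{p:x_{\theta_i}(p)\notin H\}\ge\eta$. Conditioning on the preference and the first $r$ budgets, \eqref{eq:mass} shows that $Y_H$ is binomial with mean at most $y=C^rnt(1-\eta)^{N-r}$. Hence $\E e^{Y_H}\le e^{(e-1)y}$. By Jensen's inequality,
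\[
\E\max_{H\in\mathcal H}Y_H\le\log|\mathcal H|+(e-1)y .
\]
By \eqref{eq:container}, the count for a group $B$ in the proposition is at most $Y_{H(F_B)}$. \qed

\subsection*{Proof of Proposition~\ref{prop:pool}}

Fix a reference preference $\theta^*\in\Theta$ and a radius $\delta$. Say that two budgets $p,p'$ \emph{clash} if $p\in\Pi_{C_2\delta}(x_{\theta^*}(p'))$ or $p'\in\Pi_{C_2\delta}(x_{\theta^*}(p))$, where $C_2$ is the constant supplied by the next lemma. By Lemma~\ref{lem:demand}(d), a random budget clashes with a given one with probability at most $C\delta^Q$.

\begin{lemma}\label{lem:clash}
For a sufficiently large constant $C_2$, the following holds. If every observation $(p,q)$ in a finite dataset satisfies $|q-q_{\theta^*}(p)|\le\delta$, and no two of its budgets clash, then the dataset satisfies GARP.
\end{lemma}

\begin{proof}
Take two observations with $p\cdot q'\le1$, and suppose that $v_{\theta^*}(p)\le v_{\theta^*}(p')$. Since $(p-p')\cdot q'\le0$, Lemma~\ref{lem:demand}(a) gives
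\[
c|p-p'|^2\le(p-p')\cdot q_{\theta^*}(p')\le(p-p')\cdot\bigl(q_{\theta^*}(p')-q'\bigr)\le\delta|p-p'| .
\]
Thus $|p-p'|\le\delta/c$ and $0\le(p-p')\cdot q_{\theta^*}(p')\le\delta^2/c$, which is a clash. So $v_{\theta^*}$ strictly decreases along every direct relation between two different observations, and no cycle through different observations exists.
\end{proof}

We now build a random consistent group, using randomness independent of the sample and of the rule's seed. Draw $\theta^*$ from $\mu$. Select each agent $i$ independently with probability
\[
k(\theta^*,a_i)=\frac{t\,\mathbf 1\{a_i\in\mathcal G,\ \theta^*\text{ matches }a_i\}}{m^r_\delta(a_i)}\le1 .
\]
Given the sample, each agent in $\mathcal G$ is selected with probability exactly $t$. Delete every selected agent one of whose budgets clashes with another budget of a selected agent, her own included. By Lemma~\ref{lem:clash}, the survivors form a consistent group.

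By \eqref{eq:load}, $\int k(\theta^*,(\theta,\mathbf p))\,\mu(d\theta)\le\Gamma t$ for all $\theta^*$ and $\mathbf p$. The probability that $i$ is selected and that two of her own budgets clash is therefore at most $CN^2\delta^Q\Gamma t$. Given $\theta^*$, $a_i$ and the selection of $i$, the probability that another given agent is selected and has a budget clashing with one of $i$'s is also at most $CN^2\delta^Q\Gamma t$. Hence
\[
\E\#\{\text{deleted agents}\}\le nt\cdot CN^2\Gamma(1+nt)\delta^Q .
\]

Let $R=\{i:S_i<s\}$. The Houtman--Maks rule removes blocks in nonincreasing order of size. If $R$ is nonempty, it is therefore the set remaining when a block of size below $s$ is first removed. So every consistent subset of $R$ has fewer than $s$ members, and fewer than $s$ survivors lie in $R$. Consequently
\[
t\,\E\#\{i\in R:a_i\in\mathcal G\}=\E\#\{\text{selected agents in }R\}\le s+\E\#\{\text{deleted agents}\}.
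\]
Dividing by $nt$ gives the result. \qed

\subsection*{Proof of Proposition~\ref{prop:support}}

We may assume that $\delta$ is below a small constant. Let $U=\{p\in\PP:\dist(x_\theta(p),F)>\delta\}$. Call $p$ \emph{bad} if some $q\in V_F(p)$ has $R:=|q-q_\theta(p)|>C_1\delta$. For such $p$ and $q$, write $q_0=q_\theta(p)$ and $q=q_0+Rf$, so that $|f|=1$ and $p\cdot f=0$. For constants $h_0$ and $h\ge h_0^2$ to be chosen, define
\[
W=\bigl\{\tilde p\in\mathbb R^M:\ |\tilde p-p|\le h_0\delta,\ \ (\tilde p-p)\cdot f\le-2\delta,\ \ h\delta^2\le\tilde p\cdot q_0-1\le2h\delta^2\bigr\}.
\]

\emph{Step 1: $W$ has volume at least $c\delta^Q$.} Since $p\cdot f=0$ and $p\cdot q_0=1$, the projection $f^\perp$ of $f$ on the orthogonal complement of $q_0$ has norm at least $c$. Consider the points
\[
p-\frac{4\delta f^\perp}{|f^\perp|^2}+w+\frac{z\,q_0}{|q_0|^2},\qquad w\perp q_0,\quad|w|\le\delta,\quad z\in[h\delta^2,2h\delta^2].
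\]
They lie in $W$ if $h_0$ is a large enough constant and $\delta$ is small in terms of $h$. Their volume is at least $c\delta^Q$. Fix $h_0$ accordingly.

\emph{Step 2: $W\cap\PP\subset U$.} Suppose instead that $\tilde p\in W\cap\PP$ and that $y=(p_y,q_y)\in F$ is within $\delta$ of $x_\theta(\tilde p)=(\tilde p,\tilde q)$. In this step $C$ does not depend on $h$. Lemma~\ref{lem:demand}(b) gives $|\tilde q-q_0|\le C\sqrt h\,\delta$. By Lemma~\ref{lem:metric},
\[
|(p_y-\tilde p)\cdot q_0|\le|p_y\cdot\tilde q-1|+\delta|\tilde q-q_0|\le C\sqrt h\,\delta^2 .
\]
For large $h$ it follows that $h\delta^2/2\le p_y\cdot q_0-1\le3h\delta^2$. Next, \eqref{eq:identity} gives
\[
p\cdot q_y-1=-(p_y\cdot q_0-1)-(p_y-p)\cdot(q_y-q_0)\le-h\delta^2/2+C\sqrt h\,\delta^2 .
\]
Fix $h$ so large that this is negative, and put $C_1=3h$. Then
\[
p_y\cdot q-1=(p_y\cdot q_0-1)+R\,(p_y-p)\cdot f\le3h\delta^2-R\delta<0 .
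\]
So $y$ and $(p,q)$ violate GARP, contradicting $q\in V_F(p)$.

\emph{Step 3: averaging.} Budgets within $h_0\delta$ of the boundary of $\PP$ have probability at most $C\delta$. For any other bad $p$ we have $W\subset\PP$, so Steps 1 and 2 give
\[
\vol\bigl(U\cap\Pi_{C\delta}(x_\theta(p))\bigr)\ge c\delta^Q .
\]
By Lemma~\ref{lem:demand}(d), each $\tilde p\in U$ belongs to $\Pi_{C\delta}(x_\theta(p))$ for a set of $p$ of volume at most $C\delta^Q$. By Fubini's theorem, these bad budgets have volume at most $C\vol U$. The bounds on the density of $P$ complete the proof. \qed

\subsection*{Proofs of Corollaries~\ref{cor:types} and~\ref{cor:gap}}

\begin{proof}[Proof of Corollary~\ref{cor:types}]
Put $\beta_n=n^{Q/(Q+D)}$. For $b=h\beta_n$ and $\delta=b^{-1/Q}$, we have $b_n(a)\ge b$ if and only if $m^N_\delta(a)/\delta^D\ge h^{(Q+D)/Q}$. Hence $b_n(a)\asymp_p\beta_n$, and Theorem~\ref{thm:size} gives item 1.

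For the upper bound in item 2, take the Houtman--Maks blocks of size at least $h\beta_n$. There are at most $n/(h\beta_n)$ of them. By item 1 and Markov's inequality, they omit at most $\varepsilon n$ agents with probability arbitrarily close to one if $h$ is small.

For the lower bound, choose $h$ so large that $\Pr(b_n(a)\ge h\beta_n)\le(1-\varepsilon)/4$ for large $n$. With probability tending to one, every set of $(1-\varepsilon)n$ agents then contains at least $(1-\varepsilon)n/2$ agents of capacity below $h\beta_n$. By Theorem~\ref{thm:size}, the largest number of such agents in any consistent group is $O_p(\beta_n)$.

For item 3, put $\delta=n^{-1/(Q+D)}$. Assign each agent to a covering ball that contains her preference, and use its centre as the reference. Condition on preferences, and let $n_k$ be the number of agents in ball $k$. Make a singleton of each agent whose own budgets clash. The expected number of these is $O(n\delta^Q)$.

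Join two agents in the same ball if a budget of one clashes with a budget of the other. By a Chernoff bound, with probability tending to one, all degrees in ball $k$ are $O(n_k\delta^Q+\log n)$, for every $k$. Colour each graph greedily. The colour classes are consistent by Lemma~\ref{lem:clash}, and their total number is $O(n\delta^Q+\delta^{-D}\log n)$. Finally, $K_n(0)\ge K_n(1/2)$ gives the limit.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
Under either sampling scheme, the first observations of the agents in a draw satisfy Assumption~\ref{ass:sampling} with $N=1$. Those of any block satisfy GARP. By Proposition~\ref{prop:count}, for all $\delta\in(0,1]$ and $t>0$,
\[
\frac1n\E\max_iS_i\le\Pr\bigl(m^1_{C_0\delta}(a)>t\bigr)+Ct+\frac{C\delta^{-Q}}n .
\]
As $\delta\to0$, $\E m^1_\delta(a)$ tends to the probability of identical choices, which is zero. Let $n\to\infty$, then $\delta\to0$, then $t\to0$. Since $\E\bar G=\E(S_I-1)/(n-1)$, we obtain $\E\bar G\to0$.

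For the last claim, apply Lemma~\ref{lem:clash} to the observations sampled from $i$ and $j$, with reference $\theta_i$ and radius $h$, after discarding repeats. A clash has probability at most $CN^2h^Q$, so $\E\rho_{i,j}\ge1-CN^2h^Q$.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:analytic}}

We use one standard fact \citep[Theorem~2.83]{ambrosio2000}. Suppose a finite measure $\gamma$ is carried by countably many $D$-dimensional $C^1$ submanifolds and is absolutely continuous with respect to $D$-dimensional Hausdorff measure. Then, for $\gamma$-almost every $z$, the $\gamma$-measure of the ball of radius $\delta$ about $z$, divided by $\delta^D$, has a positive finite limit as $\delta\to0$.

A nonzero analytic function vanishes only on a null set. So, for almost every list of budgets, the map $\theta\mapsto(q_\theta(p^s))_{s\le N}$ has rank $D_N$ on an open set of full measure. By the constant rank theorem, it is locally a submersion onto a $D_N$-dimensional submanifold there. The image of $\mu$ therefore satisfies the hypothesis of the fact just quoted. Hence, almost surely, $m^N_\delta(a)/\delta^{D_N}$ is bounded above and away from zero over $\delta\in(0,1]$.

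The map $\theta\mapsto q_\theta$ is Lipschitz for $\|\cdot\|$, which gives the covering bound. With Lebesgue's differentiation theorem, it also gives $\inf_{\delta\le1}m^\infty_\delta(a)/\delta^d>0$ almost surely.

Under the condition in item 2, choose budgets one at a time so that each reduces the dimension of the kernel of the derivative at that $\theta$. At most $d$ are needed, so $D_N=d$ for $N\ge d$. The two almost sure bounds then give Assumption~\ref{ass:dim} with $r=d$. \qed

\subsection*{Proof of Theorem~\ref{thm:lower}}

The argument is a two-point comparison of the usual kind \citep[Chapter~2]{tsybakov2009}. Constants may depend on $M,P,d$.

\emph{Step 1: a base family.} Fix distinct vectors $\alpha^0,\dots,\alpha^d$ in the interior of the unit simplex, and write $w^\alpha=\prod_jw_j^{\alpha_j}$. For $\theta$ uniform on $(1,2)^d$, let
\[
g_\theta(w)=w^{\alpha^0}+\sum_{j=1}^d\theta_jw^{\alpha^j},\qquad e_\theta(w,u)=u\,g_\theta(w).
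\]
Then $v_\theta=1/g_\theta$ and $q_\theta=\nabla\log g_\theta$.

For each term $w^\alpha$, the difference $\nu\cdot\nabla(w^\alpha)|_{w=\nu(p)}-\nu^\alpha$ is continuous on the closed positive part of the unit sphere. By the inequality of arithmetic and geometric means it is nonnegative and vanishes only at $\nu(p)$, where its Hessian along the sphere is nondegenerate. By compactness, Assumption~\ref{ass:subst} holds uniformly in $\theta$.

If the derivative of $q_\theta$ in a direction $\xi$ vanishes on $\PP$, then $\sum_{j\ge1}\xi_jw^{\alpha^j}$ is a constant multiple of $g_\theta$. Distinct power functions are linearly independent, so $\xi=0$. Proposition~\ref{prop:analytic} therefore gives the inequality of Assumption~\ref{ass:dim} for all $\delta\le1$, with $r=d$ and some function $\omega_0$.

\emph{Step 2: perturbations.} Let $1/\delta$ be a large integer. Divide $(1,2)^d$ into $\delta^{-d}$ cubes of side $\delta$. Write $g_k$ and $q_k$ for the functions associated with the centre of cube $k$. Define
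\[
y(w,u)=\Bigl(\frac{w_1}{\delta w_M},\dots,\frac{w_{M-1}}{\delta w_M},\frac u{\delta^2}\Bigr),
\qquad
\psi(y)=\mathbf 1\{y\in[0,1]^M\}\prod_{j=1}^M\sin^4(\pi y_j).
\]
Draw $\zeta$ uniformly from $[0,1]^M$. Call $\zeta+z+[0,1]^M$ the \emph{cell} of $z\in\mathbb Z^M$. Let $Z$ be the finite set of $z$ whose cell contains $y(p,1/g_k(p))$ for some $k$ and some $p\in\PP$. With independent fair coins $\xi_{k,z}\in\{0,1\}$ and a small constant $\eta>0$, put
\[
\tilde e_k(w,u)=u\,g_k(w)+\eta\delta^2w_M\sum_{z\in Z}\xi_{k,z}\,\psi\bigl(y(w,u)-\zeta-z\bigr).
\]

The added term is homogeneous of degree one in $w$. It is supported on a fixed compact set of positive relative prices and positive utility levels. For $|w|$ of order one, its gradient in $w$ is $O(\eta\delta)$, while its Hessian in $w$ and its derivative in $u$ are $O(\eta)$. For small $\eta$, the function $\tilde e_k$ is therefore increasing and concave in $w$, and strictly increasing and unbounded in $u$.

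By duality \citep[Section~2.1]{jehle2011}, a continuous function with these properties, homogeneous of degree one and differentiable in $w$ and zero at $u=0$, is the expenditure function of a monotone utility. Its demand is
\[
\tilde q_k(p)=\nabla_w\tilde e_k(p,\tilde u),\qquad\text{where }\tilde e_k(p,\tilde u)=1 .
\]
The Hessian bound shows that Assumption~\ref{ass:subst} holds with constants $\kappa,L$ independent of $\delta$, $\zeta$ and the coins. Also $\tilde u=u_0+O(\eta\delta^2)$, where $u_0=1/g_k(p)$.

Let $\tilde\mu$ give mass $\delta^d$ to each of these preferences. Each $\tilde q_k$ is uniformly within $C\delta$ of every base demand in cube $k$. Suppose $C\delta\le\delta_n/4$. Then, for $\ell\ge\delta_n$, the local masses of $\tilde\mu$ at radius $\ell$ lie between those of the base family at radii $\ell/2$ and $2\ell$. Hence $\tilde\mu\in\mathcal M_n(\kappa,L,d,d,\omega)$, where $\omega(A)=2\omega_0(2^{-d}A)$ for $A\ge2^d$ and $\omega(A)=2$ otherwise.

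\emph{Step 3: each choice depends on one coin.} The added term vanishes on the faces of the cells, and both expenditure functions increase in $u$. So $y(p,\tilde u)$ lies in the same cell as $y(p,u_0)$. The index $z(k,p)$ of this cell does not depend on the coins, and $\tilde q_k(p)$ depends on them only through $\xi_{k,z(k,p)}$.

If this coin is $0$, demand is $q_k(p)$. If it is $1$, the first coordinate of demand changes by
\[
\eta\delta\bigl(\partial_1\psi(Y)+O(\eta)+O(\delta)\bigr),\qquad Y=y(p,u_0)-\zeta-z(k,p).
\]
Because of the random shift, $Y$ is uniform on $[0,1]^M$, and $\partial_1\psi(Y)\ne0$ almost surely. Fix $\eta$ so small that $|\partial_1\psi(Y)|>2\sqrt\eta$ with probability at least $0.9$, and that the error terms total at most $\sqrt\eta$ for small $\delta$. On this event the two possible demands differ by at least $\eta^{3/2}\delta$.

\emph{Step 4: the relevant coin is rarely observed.} The map $p\mapsto(p_1/p_M,\dots,p_{M-1}/p_M,1/g_k(p))$ is injective, with Jacobian bounded away from zero on $\PP$. A random budget thus falls in a given cell with probability at most $C\delta^Q$. Consider the coin that governs the demand of agent $I$ at the new budget. The probability that some observation in the sample is governed by the same coin is at most $CN(n\delta^d+1)\delta^Q$. Choose $\delta\in[h\delta_n/2,h\delta_n]$, with $h$ a small constant depending on $N$. For large $n$ this probability is at most $0.1$, and the requirement in Step 2 is met.

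With probability at least $0.8$, the coin is unobserved and the two demands differ by at least $\eta^{3/2}\delta$. This event does not depend on the coins. On it, condition on everything except the relevant coin. The estimate is then fixed, so it errs by at least $\eta^{3/2}\delta/2$ with conditional probability at least $1/2$. The error probability averaged over $\zeta$ and the coins is at least $0.4$. Some realisation $\tilde\mu$ therefore has error probability at least $1/3$, and we may take $c_N=\eta^{3/2}h/5$. \qed

\end{document}
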